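# Estimating the Hypergraphon Function: Consistency, Sample Complexity and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A general $m$-uniform hypergraphon carries a latent variable on every set of fewer than $m$ nodes. We study estimation of this function itself, up to relabeling, from one hypergraph with $n$ nodes and sparsity $\rho$. We show that all hypergraphons can be estimated consistently, in $L_1$ or in cut distance, if and only if $n\rho\to\infty$. For a family of $M$ hypergraphons with $k$ blocks per level, the number of nodes needed in the worst case is of exact order $(\log k)^{2^{m-1}}+\rho^{-1}\log k+\log M$. The first term does not arise when one estimates only the hyperedge probabilities. For Lipschitz hypergraphons we obtain polynomial rates, which are minimax optimal when $n\rho\le n^{4/2^m}$.

## 1 Introduction

Consider $n$ items that interact in groups of size $m$, and record the groups as the hyperedges of a hypergraph. Whether a group forms may depend on its members, and also on relationships among its subgroups. Hypergraphons are the nonparametric models that allow all such effects (Hoover, 1979; Aldous, 1981; Elek and Szegedy, 2012; Zhao, 2015).

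As a toy example, give every pair of researchers a hidden random sign, and let three researchers collaborate when the product of their three signs is positive. All nodes are alike, so no node attribute explains this network. The signs are not identified either, since flipping all signs at one node changes nothing. An estimator must discover the pair variables while allowing for such symmetries.

For graphs, estimation is well understood. Optimal rates for the probability matrix were obtained by Gao et al. (2015) and Klopp et al. (2017). A matrix defines a graphon, so estimates of the matrix also give estimates of the function (Wolfe and Olhede, 2013; Borgs et al., 2015; Klopp et al., 2017; Klopp and Verzelen, 2019).

This step fails for $m\ge3$. A tensor defines only a *simple* hypergraphon, one that depends on node variables alone, and every simple hypergraphon is far from the example above. Kallenberg (1999) obtained consistency in norm for simple arrays, and for general arrays only consistency in distribution. Balasubramanian (2021) estimated the probability tensor of simple Lipschitz hypergraphons. That paper left open the estimation of the function itself, including in cut norm, and the estimation of full hypergraphons. It also predicted a sample size doubly exponential in $m$ for the latter. To our knowledge, no estimator of a general hypergraphon was known to be consistent in $L_1$ or cut distance.

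In this work we construct such an estimator and prove an oracle inequality for it (Theorem 1). We determine the sample complexity for block hypergraphons up to constant factors (Theorem 2), find the exact sparsity threshold for universal consistency (Theorem 3), and obtain the minimax rate for sparse Lipschitz hypergraphons (Theorem 4). The main phenomenon is that *each level of latent variables squares the number of nodes needed to identify the model*. For dense Lipschitz hypergraphons our bounds confirm the doubly exponential prediction, but they do not match.

Several ingredients are borrowed. We condition on auxiliary nodes, as in proofs of the Aldous–Hoover theorem (Austin, 2008) and in Ishigami (2006). Our entropy accounting follows the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). Estimation in a coupling distance parallels Ornstein and Weiss (1990). The main lower bound uses self-correction of polynomials (Beaver and Feigenbaum, 1990; Blum et al., 1993), in the spirit of simultaneous-message protocols (Babai et al., 2003).

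The closest results on extending a labeling from a sample come from property testing. Karpinski and Markó (2015) treat hypergraphs by ultralimit methods, and Carenini and Seth (2026) obtain polynomial bounds for distance estimation in graphs. Those works concern one fixed graph or hypergraph. Here two models carry fresh latent variables at every level, and both of their laws must be preserved.

### 1.1 Notations

Fix $m\ge3$ and put $D=2^{m-1}$. Positive constants $c,C,c_0,d_0,\dots$ depend only on $m$, and $c,C$ may change from line to line. We always assume $n\ge m$ and $k,M\ge2$.

For a finite set $V$, let $\langle V\rangle$ be the collection of its nonempty subsets of size at most $m-1$, and write $x_{\langle V\rangle}=(x_S)_{S\in\langle V\rangle}$. Tensors are indexed by the $m$-subsets $e$ of $[n]$. Their inner product and norm $\|\cdot\|_1$ are normalized by $\binom nm^{-1}$. We write $H$, $I$, $\mathrm{KL}$ and $\mathrm{TV}$ for entropy, mutual information, relative entropy and total variation distance.

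## 2 Hypergraphons and Their Distances

### 2.1 Hypergraphons and Block Hypergraphons

**Definition 1 (Hypergraphon and Sampling).** A hypergraphon is a Borel function $f:[0,1]^{\langle[m]\rangle}\to[0,1]$ that is invariant under permutations of $[m]$. Given a known $\rho\in(0,1]$, a hypergraph is sampled as follows.

1. Draw independent uniform variables $X_S$, $S\in\langle[n]\rangle$.
2. Set $\Theta^f_e=f(X_{\langle e\rangle})$.
3. Draw $\mathbf A_e\sim\mathrm{Ber}(\rho\Theta^f_e)$ independently given $X$.

Only $\mathbf A$ is observed, and its law is denoted by $\mathbb P_f$.

We call $f$ a *$k$-block* hypergraphon if, for each $r<m$, there is a partition of $[0,1]$ into at most $k$ intervals such that $f$ depends on each $x_S$ with $|S|=r$ only through the interval containing it. That interval is the *label* of $S$. Thus every set of nodes carries about $\log_2k$ binary features.

We write $\mathcal L$ for the class of hypergraphons with $|f(x)-f(y)|\le\max_S|x_S-y_S|$. They may depend on all $2^m-2$ coordinates.

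### 2.2 Distances

**Definition 2 (Relabeling).** A relabeling $\phi$ consists of Borel maps $\phi_r:[0,1]^{\langle[r]\rangle}\to[0,1]$, $1\le r<m$, each invariant under permutations of $[r]$. For independent uniform $U_T$, we require $\phi_r(U_{\langle[r]\rangle})$ to be uniform and independent of $(U_T)_{T\subsetneq[r]}$. We set $\phi(u)_S=\phi_{|S|}(u_{\langle S\rangle})$.

Relabelings are the structure-preserving maps of Elek and Szegedy (2012), and they take independent uniform arrays to independent uniform arrays. The corresponding $L_1$ and cut distances are
$$\delta_1(f,g)=\inf_{\phi,\psi}\|f\circ\phi-g\circ\psi\|_1,\qquad \delta_\square(f,g)=\inf_{\phi,\psi}\|f\circ\phi-g\circ\psi\|_\square,$$
where
$$\|h\|_\square=\sup_{|v_i|\le1}\mathbb E\Big[h(U)\prod_{i=1}^m v_i\big(U_{\langle[m]\setminus\{i\}\rangle}\big)\Big].$$
Clearly $\delta_\square\le\delta_1$. For the toy example, testing against the product of the three signs shows that every simple hypergraphon is at cut distance at least $1/2$.

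A finite sample gives access to a different quantity,
$$W_n(f,g)=\inf\mathbb E\|\Theta^f-\Theta^g\|_1,$$
where the infimum is over all couplings of the two tensors on $n$ nodes. Relabelings provide couplings, so $W_n\le\delta_1$. An arbitrary coupling, however, may look at the entire sample when it matches one latent variable to another. Reversing this inequality is the main difficulty.

## 3 Estimator and Main Results

Let $\mathcal G$ be a family of at most $M$ hypergraphons, each of them $k$-block. Let $\mathcal T$ be the set of tensors obtained by evaluating some $g\in\mathcal G$ on some assignment of labels to $\langle[n]\rangle$.

By Kantorovich–Rubinstein duality, each pair $g,g'\in\mathcal G$ has a function $\varphi$ on $[0,1]$-valued tensors, $1$-Lipschitz for $\|\cdot\|_1$, with
$$\mathbb E\varphi(\Theta^g)-\mathbb E\varphi(\Theta^{g'})=W_n(g,g').$$
By averaging, we may take $\varphi$ invariant under permutations of the nodes. Let $\Phi$ contain one such function for each pair. The estimator takes two minimum-distance steps, following Yatracos (1985).

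$$\textbf{Step 1:}\qquad \hat\Theta\in\operatorname*{argmin}_{\theta\in\mathcal T}\ \max_{\theta',\theta''\in\mathcal T}\big|\langle \mathbf A/\rho-\theta,\ \operatorname{sign}(\theta'-\theta'')\rangle\big|.$$

$$\textbf{Step 2:}\qquad \hat f\in\operatorname*{argmin}_{g\in\mathcal G}\ \max_{\varphi\in\Phi}\big|\varphi(\hat\Theta)-\mathbb E\varphi(\Theta^g)\big|.$$

The first step removes the Bernoulli noise. The second selects a model for which the denoised tensor is typical. Define
$$\eta_{n,k}=\min\left\{\Big(\frac{(\log k)^{D}}n\Big)^{\frac1{D+1}},\ \ \Big(\frac{(\log k)^{D/2}}n\Big)^{\frac1{D/2+1}}+\sqrt{\frac kn}\right\}.$$

**Theorem 1 (Oracle Inequality).** For every hypergraphon $f$,
$$\mathbb E\,\delta_1(\hat f,f)\le C\left\{\min_{g\in\mathcal G}\delta_1(f,g)+\sqrt{\frac{\log k}{n\rho}}+\sqrt{\frac{\log M}n}+\eta_{n,k}\right\}.$$
If $f\in\mathcal L$, the term $\sqrt{(\log M)/n}$ may be replaced by $n^{-1/2}+n^{-1}\sqrt{\log M}$.

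*Proof.* The first ingredient turns a coupling on $n$ nodes into a pair of relabelings.

**Lemma 1 (Sampling Error).** For all $k$-block hypergraphons $f$ and $g$,
$$\sqrt{\delta_1(f,g)}\le\sqrt{W_n(f,g)}+C\sqrt{\eta_{n,k}}.$$

Block hypergraphons are dense in $L_1$. Replacing $f$ by $f'$ changes each of $\delta_1(f,g)$ and $W_n(f,g)$ by at most $\|f-f'\|_1$. Lemma 1 therefore gives $\delta_1=\lim_nW_n$ for all hypergraphons, so $\delta_1$ satisfies the triangle inequality. The second ingredient controls $W_n$.

**Lemma 2 (Estimation Error).** For every $f$ and every $g\in\mathcal G$,
$$\mathbb E\,W_n(\hat f,g)\le C\left\{W_n(f,g)+\sqrt{\frac{\log k}{n\rho}}+\sqrt{\frac{\log M}n}\right\}.$$
If $f\in\mathcal L$, the last term may be replaced by $n^{-1/2}+n^{-1}\sqrt{\log M}$.

The theorem follows from $W_n\le\delta_1$ and
$$\delta_1(\hat f,f)\le2W_n(\hat f,g)+C\eta_{n,k}+\delta_1(g,f).$$
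All lemmas of this section are proved in Appendix A. ∎

Our main result shows that all three error terms are necessary. Let $n^*(\varepsilon)$ be the smallest $n$ such that every family $\mathcal G$ as above admits an estimator with $\max_{f\in\mathcal G}\mathbb E\,\delta_1(\hat f,f)\le\varepsilon$.

**Theorem 2 (Main Result).** There are constants $\varepsilon_0,k_0,c_0$ with the following property. For $0<\varepsilon\le\varepsilon_0$, $k\ge k_0$, $2\le M\le\exp(k^{c_0})$ and $0<\rho\le1$,
$$cN_*\le n^*(\varepsilon)\le C\varepsilon^{-D-1}N_*,\qquad\text{where}\qquad N_*=(\log k)^{2^{m-1}}+\frac{\log k}{\rho}+\log M.$$

*Proof.* The upper bound follows from Theorem 1. The lower bound uses two constructions.

**Lemma 3 (Hidden Symmetry).** For every integer $d\ge d_0$ there are a hypergraphon $g$ and a family $(f_\theta)$, all $2^{Cd}$-block, with $\delta_1(f_\theta,g)\ge c$ for every $\theta$. For every $\rho$ they satisfy the following.

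(a) If $n\le(d/2)^D$, one member $f_0$ has $\mathrm{TV}(\mathbb P_{f_0},\mathbb P_g)\le1/2$.

(b) If $n\le2^d$, a mixture of at most $2^{n+2}$ of the laws $\mathbb P_{f_\theta}$ is within total variation $1/2$ of $\mathbb P_g$.

**Lemma 4 (Sparsity Barrier).** For integers $d\ge d_0$ and $0<h\le1/2$, there is a hypergraphon $g$ with
$$\|g-\tfrac12\|_1\ge ch,\qquad\|g-\tfrac12\|_\square\ge ch2^{-md},$$
such that $\mathrm{TV}(\mathbb P_g,\mathbb P_{1/2})\le1/2$ whenever $n\ge d^3$ and $n\rho h^2\le d/32$. It can be chosen to be $m2^d$-block, or alternatively to be $Ch2^d$-Lipschitz.

Take $d=\lfloor c\log k\rfloor$, with $c$ small enough that both constructions are $k$-block. By Le Cam's bound (Appendix B), the worst-case risk exceeds a constant $\varepsilon_0$ in each of three ranges:

- $n\le(d/2)^D$, by Lemma 3(a);
- $d^3\le n\le d/(8\rho)$, by Lemma 4 with $h=1/2$;
- $n\le\log_2M-3$, by Lemma 3(b), which applies when $c_0$ is small.

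Since $d^3\le(d/2)^D$ for large $d$, these ranges cover all $n\le cN_*$. ∎

**Remark 1.** Take $\rho=1$ and $M=2$. By (2) below, order $\log k$ nodes suffice to estimate the probability tensor. Identifying the function requires order $(\log k)^4$ nodes for $m=3$, order $(\log k)^8$ for $m=4$, and so on. The proof of Lemma 3 shows that this remains necessary when the tensor is observed without noise.

**Theorem 3 (Universal Consistency).** If $n\rho_n\to\infty$, a single sequence of estimators satisfies $\mathbb E\,\delta_1(\hat f_n,f)\to0$ for every hypergraphon $f$. Otherwise no sequence of estimators is consistent at every $f\in\mathcal L$, even in $\delta_\square$.

*Proof.* Let $\mathcal G$ consist of the $k$-block hypergraphons with equal intervals and values in $\{0,1/k,\dots,1\}$. If $n\rho_n\to\infty$ and $k=k_n\to\infty$ slowly enough, every term in Theorem 1 tends to zero.

If $n\rho_n$ is bounded along a subsequence, use Lemma 4 with $d=d_0$ and a small fixed $h$. The cut norm is invariant under relabeling (Lemma 6), so every $\hat f$ satisfies
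$$\delta_\square(\hat f,\tfrac12)+\delta_\square(\hat f,g)\ge\|g-\tfrac12\|_\square.\tag{1}$$
Le Cam's bound rules out consistency at both $g$ and $1/2$. ∎

**Theorem 4 (Lipschitz Hypergraphons).** For $n\ge n_0$ and $n\rho\ge2$,
$$c\left\{\sqrt{\frac{\log(n\rho)}{n\rho}}+(\rho n^m)^{-1/2^m}\right\}\le\inf_{\hat f}\sup_{f\in\mathcal L}\mathbb E\,\delta_1(\hat f,f)\le C\left\{\sqrt{\frac{\log(n\rho)}{n\rho}}+n^{-2/2^m}\right\}.$$
The minimax risk in $\delta_\square$ lies between $c(n\rho)^{-1/2}$ and the same upper bound. In particular, if $n\rho\le n^{4/2^m}$, the minimax rate in $\delta_1$ is $\sqrt{\log(n\rho)/(n\rho)}$.

*Proof.* Use $k$ equal intervals at every level. On each cell, replace $f\in\mathcal L$ by its value at the center, rounded down to a multiple of $1/k$. The error is at most $2/k$. Neighboring cells differ by at most $1/k$, so the resulting family $\mathcal G$ has $\log M\le Ck^{2D-2}$. Theorem 1 bounds the risk by
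$$C\left\{\frac1k+\sqrt{\frac{\log k}{n\rho}}+\frac1{\sqrt n}+\frac{k^{D-1}}n+\eta_{n,k}\right\}.$$
Take $k=\lceil\min(n^{1/D},n\rho)\rceil$. Since $D\ge4$, the second expression in $\eta_{n,k}$ is at most $Cn^{-1/D}$. This gives the upper bound.

For the lower bounds, use the Lipschitz version of Lemma 4. The choice $d=d_0$, $h=c(n\rho)^{-1/2}$, together with (1), gives the bound in $\delta_\square$. It also gives the first term in $\delta_1$ when $n\rho$ is bounded. For large $n\rho$, that term follows by taking $d=\lfloor\frac14\log_2(n\rho)\rfloor$ and $h^2=d/(32n\rho)$. In both cases $g\in\mathcal L$. The remaining term is supplied by the next lemma.

**Lemma 5.** If $\rho n^m\ge1$, the minimax risk over $\mathcal L$ in $\delta_1$ is at least $c(\rho n^m)^{-1/2^m}$.

This completes the proof. ∎

**Remark 2.** For $m=3$, the rate is optimal throughout $2/n\le\rho\le n^{-1/2}$. For $\rho=1$ and any $m$, the number of nodes needed for small error $\varepsilon$ lies between $c\varepsilon^{-2^m/m}$ and $C\varepsilon^{-2^{m-1}}$.

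## 4 Discussion

General hypergraphons can be estimated as functions, without any restriction to simple models. Three questions remain open.

**Dense Lipschitz hypergraphons:** At $\rho=1$, the exponents in Theorem 4 differ by a factor $m/2$. We expect the lower bound to be correct, but have not proved this.

**Dependence on the accuracy:** Theorem 2 is sharp in $k$, $\rho$ and $M$ for each fixed small $\varepsilon$. We do not claim that the power of $\varepsilon$ is optimal.

**Computation:** Both steps of the estimator use exhaustive search. We do not know which of these rates can be attained in polynomial time.

## Appendix A: Proofs for Section 3

### Proof of Lemma 1

In this proof $X$ and $Y$ denote the arrays of *labels* of $f$ and $g$. Lift an optimal coupling of the tensors to a coupling of $X$ and $Y$, and apply a uniformly random permutation of the nodes. Then $Z_S=(X_S,Y_S)$ is an exchangeable array, each of $X$ and $Y$ has independent entries, and
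$$\mathbb E\big|f(X_{\langle[m]\rangle})-g(Y_{\langle[m]\rangle})\big|=W_n(f,g).$$
We will approximate the law of $Z_{\langle[m]\rangle}$ by one that is generated level by level.

**Parameters.** For $\eta\in(0,1]$, put
$$h_{m-1}=2\log k,\qquad t_r=2mh_r/\eta,\qquad h_{r-1}=mh_rt_r.$$
The quantity $2m^2h_r/\eta$ is squared each time $r$ decreases by one. Hence $h_0\le\eta^2n/4$ holds for
$$\eta=C\big((\log k)^D/n\big)^{1/(D+1)}.$$
If this value exceeds $1$, the corresponding bound is trivial. Otherwise $\sum_{r\ge1}t_r\le h_0\le n/4$.

For $r=m-1,\dots,0$, we construct a node set $N_r\supseteq[m]$ with $|N_r|\ge3n/4$ and an exchangeable array
$$Z^{(r)}=\big(Z^{(r)}_S:S\subseteq N_r,\ |S|\le r\big).$$
The entry $Z_S^{(r)}$ will range over a finite product set of log-cardinality at most $h_rt_r^{r-|S|}$. For $S\ne\emptyset$ it will contain $(X_S,Y_S)$ as a component. We start with $N_{m-1}=[n]$ and $Z^{(m-1)}=Z$, with a constant entry at $\emptyset$.

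**Removing one level.** Suppose $Z^{(r)}$ is given, with $r\ge1$. For disjoint $R,B\subseteq N_r$ with $|R|=r$ and $|B|=t$, let
$$a(t)=H\big(Z^{(r)}_R\ \big|\ Z^{(r)}_S:\ S\subseteq R\cup B,\ |S|\le r,\ S\ne R\big).$$
By exchangeability this depends only on $t$. It is nonincreasing and lies in $[0,h_r]$. Considering $t=0,m,2m,\dots$, we find $t\le t_r-m$ with $a(t)-a(t+m)\le\eta$.

Fix $B\subseteq N_r\setminus[m]$ of that size. Put $N_{r-1}=N_r\setminus B$ and
$$Z^{(r-1)}_S=\big(Z^{(r)}_{S\cup T}:T\subseteq B,\ |S|+|T|\le r\big).$$
The log-cardinality of this entry is at most
$$\sum_{j=0}^{r-|S|}t_r^j\,h_rt_r^{r-|S|-j}\le h_{r-1}t_r^{r-1-|S|}.$$
Since $t_r\le t_{r-1}$, the required bound is preserved. Since $t_r\le n$, we also have $H(Z^{(r-1)})\le mn^{r-1}h_{r-1}$.

**Approximate conditional independence.** Let $\partial_R=(Z_S^{(r-1)})_{S\subsetneq R}$. This is exactly the information conditioned on in $a(t)$. Let $K_r$ be the conditional law of $Z^{(r)}_R$ given $\partial_R$, taken to be uniform at values of $\partial_R$ that have probability zero. By exchangeability, $K_r$ is the same for all $R$ and is invariant under permutations of $R$.

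Let $P_r$ be the law of $Z^{(r)}$ restricted to subsets of $[m]$. Define $K_rP_{r-1}$ as follows. Draw an array from $P_{r-1}$, read off from it the entries $Z_S^{(r)}$ with $|S|<r$, and draw the entries with $|S|=r$ independently from $K_r$.

Given $Z^{(r-1)}$ on subsets of $[m]$, the true entries of size $r$ have joint conditional entropy at least $\binom mra(t+m-r)$. This follows from the chain rule, after conditioning each entry on all other entries within $[m]\cup B$. Their cross-entropy with respect to the independent draws is $\binom mra(t)$. Therefore
$$\mathrm{KL}(P_r\,\|\,K_rP_{r-1})\le\binom mr\{a(t)-a(t+m-r)\}\le C\eta.$$

**Restoring the marginals.** The variables $X_R$, for $R\subseteq N_{r-1}$ of size $r$, are independent. Hence
$$\sum_RI(X_R;Z^{(r-1)})\le H(Z^{(r-1)})\le mn^{r-1}h_{r-1}.$$
The sum has at least $cn^r$ equal terms, so $I(X_R;\partial_R)\le Ch_{r-1}/n\le C\eta^2$. By Pinsker's inequality, the law of $X_R$ under $K_r(\cdot\mid\partial_R)$ is within expected total variation $C\eta$ of its unconditional law. The same holds for $Y_R$.

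Define $K'_r$ by drawing from $K_r$ and then changing the components $X_R$ and $Y_R$ through maximal couplings. Under $K_r'$, each of them has exactly its unconditional law for *every* value of $\partial_R$. The correction depends only on the distribution $K_r(\cdot\mid\partial_R)$, so $K'_r$ is still permutation invariant. Moreover,
$$\mathrm{TV}(K_rP_{r-1},K'_rP_{r-1})\le C\eta.$$

The Hellinger distance $\mathrm{hel}(P,Q)=\|\sqrt P-\sqrt Q\|_2$ contracts under kernels and satisfies $\mathrm{hel}^2\le\min(\mathrm{KL},2\,\mathrm{TV})$. By the triangle inequality, $Q=K'_{m-1}\cdots K'_1P_0$ satisfies $\mathrm{hel}(P_{m-1},Q)\le C\sqrt\eta$. For any function $0\le\ell\le1$,
$$\big|\sqrt{\mathbb E_P\ell}-\sqrt{\mathbb E_Q\ell}\big|\le\mathrm{hel}(P,Q).$$
Consequently
$$\big(\mathbb E_Q|f(X)-g(Y)|\big)^{1/2}\le\sqrt{W_n(f,g)}+C\sqrt\eta.$$

**Constructing the relabelings.** To sample from $Q$, first draw $\xi_\emptyset\sim P_0$. Then, in order of increasing size, draw $\xi_S$ from $K'_{|S|}$, whose argument is read off from $(\xi_T)_{T\subsetneq S}$. The labels $X_S,Y_S$ are components of $\xi_S$. Fix a value of $\xi_\emptyset$ for which the expected cost is at most its average.

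Split each uniform variable $U_S$ into two independent uniforms. Use the first to draw $\xi_S$ by the quantile transform. Use the second to choose a uniform point $\phi(U)_S$ in the interval labeled $X_S$, and a uniform point $\psi(U)_S$ in the interval labeled $Y_S$.

The maps $\phi,\psi$ are permutation invariant because the kernels are. Their values are uniform given $(U_T)_{T\subsetneq S}$ because the marginals were restored. So they are relabelings, which proves the bound with the first expression in $\eta_{n,k}$.

**The second expression.** Now require only $h_1\le\eta^2n/4$, which holds for $\eta=C((\log k)^{D/2}/n)^{1/(D/2+1)}$. Perform the steps with $r\ge2$ as before.

For the last step we follow Diaconis and Freedman (1980). Let $Z^{(0)}_\emptyset$ consist of $Z^{(1)}_\emptyset$ and the empirical distribution of $(Z_i^{(1)})_{i\in N_1}$, and let $K_1$ draw from that distribution. Comparing sampling with and without replacement gives $\mathrm{TV}(P_1,K_1P_0)\le C/n$. The empirical distributions of the $X_i$ and of the $Y_i$ are within expected total variation $C\sqrt{k/n}$ of their laws. Thus $\mathrm{hel}^2(P_1,K_1'P_0)\le C\sqrt{k/n}$, and the rest of the proof is unchanged. ∎

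### Proof of Lemma 2

We may assume $n\rho\ge1$, since otherwise the bound is trivial. Let $\|\cdot\|_*$ be the seminorm minimized in Step 1. It is at most $\|\cdot\|_1$, with equality on differences of elements of $\mathcal T$. Hence every $\theta\in\mathcal T$ satisfies $\|\hat\Theta-\theta\|_1\le2\|\mathbf A/\rho-\theta\|_*$, which gives
$$\|\hat\Theta-\Theta^f\|_1\le3\min_{\theta\in\mathcal T}\|\theta-\Theta^f\|_1+2\|\mathbf A/\rho-\Theta^f\|_*.$$
The minimum has expectation at most $W_n(f,g)$. By Bernstein's inequality and a union bound, the last term has expectation at most $C(\sqrt u+u)$, where $u=\log(2|\mathcal T|)/(\rho n^m)$. The left side is at most $1$, and $\log|\mathcal T|\le\log M+mn^{m-1}\log k$. Therefore
$$\mathbb E\|\hat\Theta-\Theta^f\|_1\le3W_n(f,g)+C\sqrt{\frac{\log k}{n\rho}+\frac{\log M}{\rho n^m}}.\tag{2}$$
Note that $\rho n^m\ge n^2$.

Put $\Delta=\max_{\varphi\in\Phi}|\varphi(\Theta^f)-\mathbb E\varphi(\Theta^f)|$. The choice of $\Phi$ and Step 2 give
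$$W_n(\hat f,g)\le2\max_{\varphi\in\Phi}|\varphi(\hat\Theta)-\mathbb E\varphi(\Theta^g)|\le2\big\{\|\hat\Theta-\Theta^f\|_1+\Delta+W_n(f,g)\big\}.$$
Changing $X_S$ changes $\varphi(\Theta^f)$ by at most $(m/n)^{|S|}$. The squares of these numbers sum to at most $C/n$, so McDiarmid's inequality gives $\mathbb E\Delta\le C\sqrt{(\log M)/n}$.

If $f\in\mathcal L$, sort the nodes by their latent variables. This preserves every $\varphi(\Theta^f)$ and leaves the other latent variables independent and uniform. Replacing the $i$th order statistic by $i/(n+1)$ changes the tensor by at most $Cn^{-1/2}$ in expected norm. Only variables with $|S|\ge2$ then remain, and their squared increments sum to at most $C/n^2$. Thus $\mathbb E\Delta\le C(n^{-1/2}+n^{-1}\sqrt{\log M})$. ∎

### Proof of Lemma 3

We give certain nodes an extra bit. On a small sample, these bits can be interpolated by a multilinear form and absorbed into the higher-order latent variables. No relabeling can absorb them.

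**Construction.** Let $F=\mathbb F_2^d$ and $F_t=F^{2^t}$. Let $\Lambda=\Lambda_{m-1}$ be the linear system of Lemma 7, with registers $w_\iota$ and scopes $\emptyset\ne S_\iota\subsetneq[m-1]$. Labels are drawn as follows.

- Each node has a uniform color in $[m]$.
- A node of color $i<m$ has a uniform address $a_i\in F_{i-1}$.
- A node of color $m$ has a uniform address $z=(z_1,\dots,z_D)\in F_{m-1}$ and an independent uniform bit $s$.
- Each set $S$ with $2\le|S|<m$ has independent uniform fields $\tau_S,u_S\in F$, and one independent uniform field $w_{\iota,S}$ for each register.

Call an $m$-set *rainbow* if it contains every color. Name its nodes by their colors, and define its output to be
$$\Big(\Lambda\big(a,z;\tau_{[m-1]},s,(w_{\iota,S_\iota\cup\{m\}})_\iota\big),\ \big(\langle u_{[m-1]},z_j\rangle\big)_{j\le D}\Big).$$
This is a bit string whose length depends only on $m$. Let $g$ encode it injectively by equally spaced values in $(0,1]$, and let $g=0$ on sets that are not rainbow. Distinct values of $g$ differ by at least $c$.

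For $\theta:F_{m-1}\to\mathbb F_2$, define $f_\theta$ by substituting $\theta(z)$ for $s$. All these functions are symmetric and $2^{Cd}$-block.

**Part (a).** Let $f_0$ correspond to $\theta=0$. Consider the tensors $z_1\otimes\cdots\otimes z_D$ of the nodes of color $m$. By Lemma 8, they are linearly independent except with probability $nD2^{-d/2}$, which is at most $1/2$ for $d\ge d_0$.

Condition on node labels for which they are independent. There is then a multilinear form $P$ with $P(z)=s$ at every node of color $m$. Use property (C) of Lemma 7 to shift the other labels:

- On each set with one node of each color in $[m-1]$, add $\tau^P(a)$ to the field $\tau$.
- On each set with one node of each color in $S_\iota\cup\{m\}$, and no other nodes, add $w_\iota^{P,z}(a)$ to the field $w_\iota$.

Admissibility ensures that each shift uses only addresses in the set being shifted. The shifts preserve the uniform law of the fields. By linearity, they replace $s$ by $s+P(z)=0$ in every output. Thus $\Theta^g$ and $\Theta^{f_0}$ have the same conditional law, which proves (a).

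**Part (b).** Let $\Gamma:F_{m-1}\to\mathbb F_2^{n+2}$ be a uniformly random map. Its values at the addresses of the nodes of color $m$ are linearly independent except with probability $n^22^{-Dd}+1/4\le1/2$. Fix a map $\Gamma$ for which this bound holds.

Take $\theta(z)=\langle b,\Gamma(z)\rangle$ with $b$ uniform in $\mathbb F_2^{n+2}$. On the event of linear independence, the sampled bits $\theta(z)$ are independent and uniform, just as the bits $s$ are. This proves (b).

**Separation.** The function $f=f_\theta$ ignores $s$. For $d\ge d_0$, it therefore depends on a node variable only through one of at most $\frac32|F_{m-1}|$ classes. Fix relabelings $\phi,\psi$, and put $\varepsilon=\|f\circ\phi-g\circ\psi\|_1$.

Let $U$ be an independent uniform array on $\langle[m]\rangle$, and construct a second array $U'$ as follows.

- Set $U'_S=U_S$ if $m\notin S$.
- Let $U'_m$ be a conditionally independent copy of $U_m$, given the class of $\phi_1(U_m)$.
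- For larger $S\ni m$, in order of increasing size, use Lemma 6 with a fresh seed $\zeta_S$ to draw $U'_S$ such that $\phi(U')_S=\phi(U)_S$.

In the last step, $\phi(U)_S$ is uniform given all variables attached to earlier sets. Hence $U'$ is also an independent uniform array, and $f(\phi(U))=f(\phi(U'))$. With $Y=\psi(U)$ and $Y'=\psi(U')$, it follows that
$$\mathbb E|g(Y)-g(Y')|\le2\varepsilon.\tag{3}$$
The arrays $Y$ and $Y'$ agree on every set that avoids node $m$.

Let $\ell,\ell'$ be the $g$-labels of node $m$ in $Y,Y'$. Let $p(j,y)$ be the probability that $\phi_1(U_m)$ has class $j$ and $\ell=y$, and let $p(j)=\sum_yp(j,y)$. Each label of color $m$ has probability $1/(2m|F_{m-1}|)$, so
$$\mathbb P(\ell=\ell',\ \ell\text{ has color }m)=\sum_j\sum_{y\text{ of color }m}\frac{p(j,y)^2}{p(j)}\le\frac{\frac32|F_{m-1}|}{2m|F_{m-1}|}=\frac3{4m}.$$
With probability at least $1/(4m)$, therefore, $\ell$ has color $m$ and $\ell'\ne\ell$. Condition on such $U_m,U'_m$. Condition also on each node $i<m$ having color $i$ in $Y$, an event of probability $m^{-(m-1)}$. There are three cases.

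1. The label $\ell'$ has another color. Then $g(Y)\ne0=g(Y')$.
2. Both labels have color $m$, but their addresses differ. The common field $u_{[m-1]}$ is uniform, so the outputs differ with probability at least $1/2$.
3. The labels have the same address $z$ and different bits. Equal outputs then imply $\Lambda(a,z;0,1,w+w')=0$, where $w,w'$ are the registers read from $Y,Y'$.

In the third case, write each $U_i$, $i<m$, as a function of its uniform address $a_i$ and an independent seed. Fix these seeds, and fix all $U_T,\zeta_T$ with $|T|\ge2$. Now $Y_S$ and $Y'_S$ depend only on the addresses in $S$, so $w+w'$ is admissible. By property (S) of Lemma 7, the outputs differ with probability at least $\gamma_{m-1}$.

Together, the three cases give $\mathbb P(g(Y)\ne g(Y'))\ge c$. By (3), $\varepsilon\ge c$. ∎

### Proof of Lemma 4

We use a conditional second moment argument; compare Banks et al. (2016) for graphs.

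**Construction.** Give each node a uniform color in $[m]$ and a uniform address $z_i\in F\setminus\{0\}$, where $F=\mathbb F_2^d$. Give each $(m-1)$-set a uniform label $\tau_S\in F$. For rainbow $e$, put
$$\sigma_e=(-1)^{\sum_{i\in e}\langle\tau_{e\setminus\{i\}},z_i\rangle},$$
and put $\sigma_e=0$ otherwise. Let $g=\frac12+h\beta\sigma$.

In the block version, $\beta=1$. In the Lipschitz version, $\beta=\prod_S\min(y_S,1-y_S)$. Here the product is over $|S|\in\{1,m-1\}$, and $y_S\in[0,1]$ is the relative position of $x_S$ in its interval. These positions are independent of the labels.

The $L_1$ and Lipschitz bounds are immediate. For the cut norm, restrict each node $i$ to color $i$ and one fixed address. On that event, $\sigma$ is a product of admissible test functions, so $\|g-\frac12\|_\square\ge ch2^{-md}$.

**Second moment.** Condition on the colors, addresses and relative positions. Call a set $\mathcal Z$ of rainbow hyperedges a *cycle* if
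$$\sum_{i:\,S\cup\{i\}\in\mathcal Z}z_i=0\qquad\text{for every }(m-1)\text{-set }S.$$
Then $\mathbb E_\tau\prod_{e\in\mathcal Z}\sigma_e$ is the indicator that $\mathcal Z$ is a cycle. Call two hyperedges adjacent if they share $m-1$ nodes. The connected components of a cycle are again cycles.

Put $\lambda=4\rho h^2$. Expanding the second moment of the likelihood ratio with respect to $\mathbb P_{1/2}$ gives
$$1+\chi^2\le\sum_{\mathcal Z\text{ cycle}}\lambda^{|\mathcal Z|}\le e^{\Sigma},\qquad\Sigma=\sum_{\emptyset\ne\mathcal Z\text{ connected cycle}}\lambda^{|\mathcal Z|}.$$
It suffices to show that $\Sigma\to0$ in probability as $d\to\infty$, uniformly over the permitted $n,\rho,h$. Put $\mu=4\lambda\le d/(2n)$ and $t_0=(m+1)\log_2n$.

**Large cycles.** Let
$$p=\max_{x\in F}\ \sum_{\emptyset\ne T\subseteq[n]:\ \sum_{i\in T}z_i=x}\mu^{|T|}.$$
Fourier inversion on $F$ gives
$$p\le2^{-d}\sum_{y\in F}\Big|\prod_{i=1}^n\big(1+\mu(-1)^{\langle y,z_i\rangle}\big)-1\Big|.$$
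For $y\ne0$, the signs are independent with mean $-1/(2^d-1)$. Bounding those terms by their second moments, we get
$$\mathbb Ep\le2^{-d}e^{n\mu}+\Big(e^{n\mu^2}-1+\frac{2n\mu}{2^d-1}\Big)^{1/2}.$$
This tends to zero because $n\mu\le d/2$ and $n\ge d^3$. We may therefore assume $(1+p)^m\le2$.

Start from a fixed hyperedge and run the following random breadth-first exploration. Examine in turn each of the $m$ faces $S$ of size $m-1$ of each discovered hyperedge. Let $x$ be the sum of $z_i$ over the hyperedges $S\cup\{i\}$ discovered so far. Add a set $T$ of new completions of $S$, chosen as follows:

- $T=\emptyset$ with probability $1/(1+p)$;
- each nonempty $T$ with address sum $x$ with probability $\mu^{|T|}/(1+p)$.

With the remaining probability, abort. A connected cycle $\mathcal Z$ through the starting hyperedge is produced with probability at least
$$\mu^{|\mathcal Z|-1}(1+p)^{-m|\mathcal Z|}\ge(2\lambda)^{|\mathcal Z|}.$$
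Summing over starting hyperedges gives $\sum(2\lambda)^{|\mathcal Z|}\le n^m$ over nonempty connected cycles. Those with $|\mathcal Z|>t_0$ therefore contribute at most $1/n$ to $\Sigma$.

**Small cycles.** Suppose first that $d>(\log n)^3$. The probability that some nonempty set of at most $t_0$ addresses sums to zero is at most $(n+1)^{t_0}2^{1-d}\to0$. Outside this event there are no small cycles.

Now suppose $d\le(\log n)^3$. Addresses are nonzero, so each $(m-1)$-set lies in either no hyperedge or at least two hyperedges of a cycle. By induction on $j$, a nonempty subset of a $j$-fold product set that meets no coordinate line in exactly one point has at least $2^j$ elements. Thus each node of a cycle lies in at least $2^{m-1}$ of its hyperedges.

A cycle with $t$ hyperedges consequently has at most $mt/2^{m-1}\le3t/4$ nodes. There are at most $n^{3t/4}t^{mt}$ such cycles, so small cycles contribute at most
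$$\sum_{1\le t\le t_0}(\lambda n^{3/4}t_0^m)^t.$$
This tends to zero because $\lambda\le(\log n)^3/n$. ∎

### Proof of Lemma 5

Let $q=2^m-2$, and divide every coordinate into $k$ equal intervals. Assign an independent random sign $\omega$ to each orbit of cells under permutations of $[m]$. Put
$$f_\omega=\tfrac12+c_1k^{-1}\omega\beta,$$
where $\beta$ is the product of tent functions from the previous proof, now taken over all coordinates. For small $c_1$, every $f_\omega$ belongs to $\mathcal L$. We claim that, for a small constant $c_2$, all large $k$ and every $g\in\mathcal L$,
$$\mathbb P_\omega\big(\delta_1(f_\omega,g)\le c_2/k\big)\le e^{-ck^q}.\tag{4}$$

Draw latent variables $X$ on $N=\lfloor c_3k^{q/m}\rfloor$ nodes. Call a hyperedge *good* if it has $\beta\ge c_4$ and no other hyperedge falls in its orbit of cells.

A given hyperedge shares exactly $s<m$ nodes with at most $CN^{m-s}$ others. Each of these falls in its orbit with probability at most $m!\,k^{-(q-2^s+1)}$. By convexity, $2^s-1\le sq/m$ for $0\le s\le m-1$. So for small $c_3,c_4$, each hyperedge is good with probability at least $7/8$. With probability at least $3/4$, at least half of the hyperedges are good.

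Given such an $X$, the signs on the good hyperedges are independent. For any fixed tensor $\theta$, each of these hyperedges has error at least $c_1c_4/k$ with probability at least $1/2$. Hence
$$\mathbb P_\omega\big(\|\Theta^{f_\omega}-\theta\|_1<c_1c_4/(8k)\big)\le e^{-cN^m}.$$

Choose $c_2<c_1c_4/32$, and approximate $g$ uniformly within $c_2/k$ by a $Ck$-block hypergraphon $g'$. The event in (4) implies $W_N(f_\omega,g')\le2c_2/k$. In that case, with probability at least $1/2$ over $X$, the tensor $\Theta^{f_\omega}$ is within $4c_2/k$ of one of the at most $\exp(CN^{m-1}\log k)$ tensors of $g'$. A union bound shows that the probability in (4) is at most
$$4\exp(CN^{m-1}\log k-cN^m),$$
which proves (4).

By the triangle inequality, every $\delta_1$-ball of radius $c_2/(2k)$ has prior mass at most $e^{-ck^q}$. Also,
$$I(\omega;\mathbf A)\le I(\omega;\mathbf A\mid X)\le C\rho n^m/k^2,$$
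where $X$ now denotes the latent variables of the observed sample. Take $k=C'\lceil(\rho n^m)^{1/2^m}\rceil$ for a large integer $C'$. Since $q+2=2^m$, Fano's inequality gives risk at least $c/k$. ∎

## Appendix B: Auxiliary Results

**Lemma 6 (Inverting a Relabeling).** Let $\phi$ be a relabeling, and let $(U_T)_{T\subsetneq S}$, $X_S$ and $\zeta_S$ be independent uniform variables. There is a measurable function $U_S$ of them that is uniform given $(U_T)_{T\subsetneq S}$ and satisfies $\phi(U)_S=X_S$ almost surely. Consequently $\|h\circ\phi\|_\square=\|h\|_\square$ for bounded measurable $h$.

*Proof.* Use $\zeta_S$ to sample from a regular conditional law of $U_S$ given $(U_T)_{T\subsetneq S}$ and $\phi(U)_S=X_S$. By Definition 2, the conditioning variables have the correct joint law. This proves the first claim.

Composing test functions with $\phi$ gives $\|h\circ\phi\|_\square\ge\|h\|_\square$. For the converse, construct $U$ from $X$ level by level and fix the seeds. Each test function of $U_{\langle[m]\setminus\{i\}\rangle}$ then becomes a test function of $X_{\langle[m]\setminus\{i\}\rangle}$. ∎

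**Lemma 7 (A Linear System for Multilinear Forms).** Let $F=\mathbb F_2^d$ and $F_t=F^{2^t}$. For each $t\ge1$ there is a list of *registers* $w=(w_\iota)$, each with values in $F$ or $\mathbb F_2$ and with a *scope* $S_\iota\subsetneq[t]$. The scopes are nonempty if $t\ge2$. There is also a map
$$\Lambda_t(a,z;\tau,v,w)\in\mathbb F_2^{\ell_t},\qquad a=(a_1,\dots,a_t)\in F_0\times\cdots\times F_{t-1},\quad z\in F_t,$$
which is linear in $(\tau,v,w)$, where $\tau\in F$ and $v\in\mathbb F_2$. Call $w(a)$ *admissible* if each $w_\iota$ depends only on $(a_i)_{i\in S_\iota}$. Then:

**(C)** For each multilinear form $P$ on $F^{2^t}$ there is a function $\tau^P(a)$ such that, for each $z$, some admissible $w^{P,z}$ satisfies
$$\Lambda_t\big(a,z;\tau^P(a),P(z),w^{P,z}(a)\big)=0\quad\text{for all }a.$$

**(S)** For each $z$ and each admissible $w$, we have $\Lambda_t(a,z;0,1,w(a))\ne0$ for at least a fraction $\gamma_t>0$ of all $a$.

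The number of registers, $\ell_t$ and $\gamma_t$ depend only on $t$.

*Proof.* Write $z=(b,y)$ with $b,y\in F_{t-1}$. For $t=1$, take one register $w\in F$ with empty scope, and put
$$\Lambda_1=\langle\tau,b\rangle+\langle w,a_1+y\rangle+v.$$
Identifying linear forms with vectors, (C) holds with $\tau=P(\cdot,a_1)$ and $w=P(b,\cdot)$. Property (S) holds with $\gamma_1=1/2$.

Now let $t\ge2$, $j=2^{t-1}$ and $a=(a',a_t)$. For $J\subseteq[j]$, let $y_J$ agree with $y$ in the blocks indexed by $J$ and vanish in the other blocks. We use the following registers:

- a vector $\tau'\in F$ with scope $[t-1]$;
- bits $v_J$, for $J\subseteq[j]$, with scope $\{t\}$;
- copies $w^*$ and $w^J$ of the registers of $\Lambda_{t-1}$, with $t$ added to every scope.

The components of $\Lambda_t$ are
$$v+\sum_Jv_J,\tag{i}$$
$$\Lambda_{t-1}(a',b;\tau,v_\emptyset,w^*),\tag{ii}$$
$$\Lambda_{t-1}(a',a_t+y_J;\tau',v_J,w^J),\qquad J\subseteq[j].\tag{iii}$$

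For (C), take
$$\tau^P(a)=\tau^{P(\cdot,a_t)}(a'),\qquad\tau'=\tau^{P(b,\cdot)}(a'),\qquad v_J=P(b,a_t+y_J).$$
Multilinearity over $\mathbb F_2$ gives $\sum_Jv_J=P(b,y)$, so (i) vanishes. The induction hypothesis supplies admissible registers for which (ii) and (iii) vanish.

For (S), put $\gamma_t=2^{-j-1}\gamma_{t-1}$. Suppose that $\tau=0$, $v=1$ and the failure fraction is below $\gamma_t$. Call $x\in F_{t-1}$ good if the failure fraction given $a_t=x$ is below $\gamma_{t-1}/2$. Less than a fraction $2^{-j}$ of all points are not good, so there is an $x$ for which every $x+y_J$ is good.

Applying the induction hypothesis to (ii) gives $v_\emptyset(x+y_J)=0$ for all $J$. Now add component (iii) with index $J$ at $a_t=x$ to component (iii) with index $\emptyset$ at $a_t=x+y_J$. Both have second argument $x+y_J$. Both use the same $\tau'(a')$, because its scope excludes $t$. By linearity, their sum is
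$$\Lambda_{t-1}\big(a',x+y_J;0,v_J(x),\tilde w(a')\big)$$
for an admissible $\tilde w$. This sum is nonzero for less than a fraction $\gamma_{t-1}$ of all $a'$, which forces $v_J(x)=0$. Then (i) equals $1$ at $a_t=x$, contradicting the goodness of $x$. ∎

The next lemma is an elementary counterpart of rank estimates for Reed–Muller codes (Abbe et al., 2015).

**Lemma 8.** Let $z_1,\dots,z_j$ be independent and uniform in $F$. If a subspace $L\subseteq F^{\otimes j}$ contains $z_1\otimes\cdots\otimes z_j$ with probability greater than $j2^{-d/2}$, then $\dim L\ge(d/2)^j$.

*Proof.* We use induction, the case $j=0$ being trivial. For more than $2^{d/2}$ values $x$ of $z_1$, the conditional probability exceeds $(j-1)2^{-d/2}$. At least $d/2$ of these values are linearly independent. For each of them, the space $L_x=\{w:x\otimes w\in L\}$ has dimension at least $(d/2)^{j-1}$. The corresponding spaces $x\otimes L_x$ form a direct sum inside $L$. ∎

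Finally, we record the standard inequalities in the forms used above.

- **Bernstein.** A sum of independent centered variables, each bounded by $1$ in absolute value and with total variance at most $v$, exceeds $\sqrt{2vt}+2t/3$ with probability at most $e^{-t}$.
- **McDiarmid.** If changing the $i$th independent input changes a function by at most $b_i$, the function deviates from its mean by more than $t$ with probability at most $2\exp(-2t^2/\sum_ib_i^2)$.
- **Le Cam.** Suppose a nonnegative loss satisfies $\delta(\hat f,f)+\delta(\hat f,g)\ge\gamma$ for all $\hat f$ and all $f$ in some family. If a mixture of the laws $\mathbb P_f$ is within total variation $1/2$ of $\mathbb P_g$, the minimax risk over that family together with $g$ is at least $\gamma/4$.
- **Fano.** If every ball of radius $r$ has prior mass at most $e^{-L}$, any estimator has loss at most $r$ with probability at most $(I+\log2)/L$. Here $I$ is the mutual information between the parameter and the data.
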